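\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{{\cal F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Truncated Stochastic Approximation with Shrinking Bounds: Risk and Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an efficient stochastic approximation procedure truncated at every step to a ball around a root-$t$ consistent auxiliary estimator. The radii may tend to zero at any speed, so the truncations can change the limit distribution. We prove that, whatever the radii, the procedure is asymptotically at least as good as the auxiliary estimator for every convex loss. In dimension at least two, no other convex body gives this guarantee. In dimension one we identify the asymptotic law, for arbitrary radii, as a variance mixture of normal laws. For truncation to an ordinary confidence interval we obtain the loss of efficiency in closed form.
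\end{abstract}

\begin{center}
Keywords: {\small Stochastic approximation, Recursive estimation, Shrinking bounds, Convex order}
\end{center}

\section{Introduction}

Stochastic approximation (SA), which began with Robbins and Monro \cite{RM}, solves an equation by a sequence of small corrections computed from noisy data. In statistics it gives estimators that are updated one observation at a time and can be as accurate as the maximum likelihood estimator. Far from the true parameter, however, such a recursion may be unstable. One remedy is to keep it close to a simple auxiliary estimator. This is among the main motivations for the truncated SA with moving bounds of Sharia \cite{Sh}.

We explain our question for i.i.d.\ observations $\xi_1,\xi_2,\dots$ with a real parameter $\theta$, score function $l(x,\theta)$ and Fisher information $i(\theta)$. Let $\tilde\theta_t$ be an auxiliary estimator, and put
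\begin{equation}\label{iid}
\hat\theta_t=\left[\hat\theta_{t-1}+\frac{l(\xi_t,\hat\theta_{t-1})}{t\,i(\hat\theta_{t-1})}\right]_{\tilde\theta_t-\delta_t}^{\tilde\theta_t+\delta_t},\qquad t=1,2,\dots,
\end{equation}
where $\delta_t\to0$ and $[v]_a^b$ is the point of $[a,b]$ nearest to $v$. The theory in \cite{Sh} requires the bounds to be {\em admissible}: almost surely, they must contain $\theta$ from some time on. That paper also warns that if $\delta_t$ decreases too fast, then $\hat\theta_t$ merely imitates $\tilde\theta_t$.

The most readily available bounds are the ends of a confidence interval of fixed level, for which $\delta_t$ is of order $t^{-1/2}$. They are too narrow to be admissible and too wide to force $\hat\theta_t$ to imitate $\tilde\theta_t$. Each truncation passes some of the error of $\tilde\theta_t$ to the recursion, which then carries it forward. What is the distribution of the resulting estimator? Can the accumulated errors, for these or any other radii, make it worse than $\tilde\theta_t$ itself?

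For confidence intervals the answer is as follows. Write $\Gamma=1/i(\theta)$, let $\Gamma+\tau^2$ be the asymptotic variance of $\tilde\theta_t$, and suppose that $\sqrt t\,\delta_t\to c\tau>0$. Under the conditions of Section 2.1,
\begin{equation}\label{law}
\sqrt t\,(\hat\theta_t-\theta)\ \Rightarrow\ N\sqrt{\Gamma+\frac{\tau^2}{1+T}}\,.
\end{equation}
Here $N$ is standard normal, and $T$ is the first time $v$ at which an independent standard Brownian motion leaves the region between $\pm c\sqrt{1+v}$. The variance of this non-normal law is
\begin{equation}\label{var}
\Gamma+\tau^2\,\frac{\varphi(c)}{\varphi(c)+c\,(\Phi(c)-\frac12)}\,,
\end{equation}
where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

Shrinking bounds were already used in \cite{KN} and \cite{Fab}, and they were applied to autoregressions in \cite{ShAR}. The closest general results are those of Sharia and Zhong \cite{SZ1}, \cite{SZ2}. They propose balls around an auxiliary estimator, and prove asymptotic linearity assuming that the bounds are admissible and that the truncations eventually stop (\cite{SZ2}, Theorem 2.4 and Remark 2.8). The truncations also stop in the central limit theorem of \cite{Lel} for expanding sets. Non-normal limits, given by reflected diffusions, are known when the root lies on the boundary of a fixed constraint set \cite{BK}. In our problem the boundary is itself a statistic, and it fluctuates on the scale of the estimation error. We know of no earlier limit law or risk comparison for this case.

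The map that governs the problem is known as Moreau's sweeping process \cite{Mor}, as the play operator of hysteresis theory \cite{KP}, and as the regulator in the Skorokhod problem \cite{Tan}, \cite{BKR}. For Brownian input and an interval of constant width, Laplace transforms of the closely related truncated variation are computed in \cite{Loch}. We need information on its distribution for arbitrary time-dependent radii and in any dimension.

Our results for a parameter in $\R^m$ are these. (1) For arbitrary radii, truncation to balls is asymptotically never worse than the auxiliary estimator, for any convex loss. (2) If $m\ge2$, this fails for every other convex body. (3) If $m=1$, the asymptotic law is an explicit normal mixture for arbitrary radii, and widening the bounds never increases the error in distribution. (4) For radii of order $t^{-1/2}$ a limit law exists in every dimension, and in the isotropic case there is an analogue of \eqref{var}.

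Section 2.1 lists the assumptions. The lemmas of Section 2.2 reduce the procedure to a Gaussian model and analyse that model. The main results are in Section 2.3, and two examples are in Section 2.4. The arguments that need reflected diffusions are collected in Section 3.

\section{Risk and limit laws}

\subsection{Main objects and notation}

We work on a filtered probability space $(\Omega,\cf,(\cf_t)_{t\ge0},P)$. For a closed convex set $U\subset\R^m$, let $[z]_U$ be the point of $U$ nearest to $z$ in the Euclidean norm. The closed ball with centre $w$ and radius $b$ is $B(w,b)$, and ${\bf I}$ is the identity matrix. A {\em convex body} is a compact convex set with $0$ in its interior.

Let $\Psi_t(z)=R_t(z)+\ve_t(z)$, $z\in\R^m$, where $R_t$ and $\ve_t$ are jointly measurable $\R^m$-valued random fields, $R_t$ is predictable, and $\ve_t(z)$ is a martingale difference with finite conditional variance. Let $a_t$ be a predictable scalar sequence with $a_0\ge0$ and $a_t>0$ for $t\ge1$. Let $\tilde Z_t\in\R^m$ and $\delta_t\ge0$ be adapted. Starting from any $Z_0$, define
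\begin{equation}\label{SA}
Z_t=\big[Z_{t-1}+a_t^{-1}\Psi_t(Z_{t-1})\big]_{U_t},\qquad U_t=B(\tilde Z_t,\delta_t).
\end{equation}
A state-dependent matrix factor in the step-size, such as $i(z)^{-1}$, is included in $\Psi_t$. The target is a non-random point $z^0$. Put $M_0=Y_0=0$ and
$$
M_t=\sum_{s=1}^t\ve_s(z^0),\qquad Y_t=t(\tilde Z_t-z^0)-M_t .
$$
We use the following conditions.
\begin{description}
\item[(A1)] $a_t/t\to1$. There are random variables $r_t\ge0$ with $\sum_{s\le t}r_s=O(t)$, and a function $\omega$ with $\omega(0)=\omega(0+)=0$, such that for all $t$ and all $u$ in a fixed neighbourhood of $0$,
\begin{gather*}
\|R_t(z^0+u)+(a_t-a_{t-1})u\|\le r_t\|u\|^2,\qquad E\{\|\ve_t(z^0)\|^2\mid\cf_{t-1}\}\le r_t,\\
E\{\|\ve_t(z^0+u)-\ve_t(z^0)\|^2\mid\cf_{t-1}\}\le r_t\,\omega(\|u\|).
\end{gather*}
\item[(A2)] $\tilde Z_t-z^0=O(t^{-\beta})$ for some $\beta\in(1/4,1/2)$.
\item[(A3)] The processes $n^{-1/2}(M_{\lfloor nu\rfloor},Y_{\lfloor nu\rfloor})$, $0\le u\le1$, converge weakly in the Skorokhod space to $(G,W)$. Here $G$ and $W$ are independent centred Brownian motions with covariance matrices $\Gamma$ and $\Sigma$, which may be singular.
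\item[(A4)] $\delta_t/d_t\to1$ for some non-random positive sequence $d_t\to0$.
\end{description}

\begin{remark}
Condition (A1) is local. Its first inequality says that the step-size is matched to the slope of $R_t$, as it is in \eqref{iid}. Condition (A3) makes $\Gamma+\Sigma$ the asymptotic covariance of $\tilde Z_t$. The independence in (A3) is the usual orthogonality between an efficient estimator and its difference from another regular estimator (see, e.g., \cite{Hau}). Condition (A4) allows estimated standard errors in the radii. It imposes no rate, monotonicity or regular variation on $d_t$.
\end{remark}

The {\em Gaussian model} is the special case
\begin{equation}\label{GM}
a_t=t,\qquad \Psi_t(z)=z^0-z+G(t)-G(t-1),\qquad \tilde Z_t=z^0+\frac{G(t)+W(t)}t .
\end{equation}
In this model, with $\delta_t=d_t$, induction gives $t(Z_t-z^0)=G(t)+X_t$, where
\begin{equation}\label{X}
X_0=0,\qquad X_t=[X_{t-1}]_{B(W(t),\,b_t)},\qquad b_t=td_t .
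\end{equation}
Thus $X_t$ is the accumulated effect of the truncations, and it is independent of $G$.

\medskip\noindent{\bf\em Convention.}

\noindent$\bullet$ {\em Relations between random variables, including $O$, $o$ and $\to$, hold almost surely unless stated otherwise. The symbols $O_P$ and $o_P$ refer to probability, and $\Rightarrow$ denotes convergence in law.}

\noindent$\bullet$ {\em Conditional moments are computed from regular conditional distributions. The assumptions on them hold for all the arguments concerned simultaneously, so that $Z_{t-1}$ may be substituted for $z$.}

\noindent$\bullet$ {\em Inequalities between symmetric matrices are inequalities of quadratic forms.}

\subsection{Comparison lemmas}

The first lemma is a version, for varying radii, of the classical continuity estimate for the play operator (see \cite{KP}). The bound is uniform in the radii, which is why (A4) needs no regularity.

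\begin{lemma}\label{stab}
Let $x_0=x_0'=0$, and let $x_t=[x_{t-1}]_{B(w_t,b_t)}$ and $x'_t=[x'_{t-1}]_{B(w'_t,b'_t)}$ for $1\le t\le n$, with arbitrary centres and radii. Put
$$
A=2\max_{t\le n}\big(\|w_t\|\vee\|w_t'\|\big),\qquad
h=\max_{t\le n}\big(\|w_t-w_t'\|+|b_t\wedge A-b_t'\wedge A|\big).
$$
Then $\|x_t\|\le\max_{s\le t}\|w_s\|$ and $\|x_t-x_t'\|^2\le 2Ah+h^2$ for $1\le t\le n$.
\end{lemma}

\noindent{\bf Proof.} The point $x_t$ lies on the segment joining $x_{t-1}$ to $w_t$, which gives the first bound. Hence $\|x_{t-1}-w_t\|\le A$, and replacing $b_t$ by $b_t\wedge A$ does not change $x_t$. The same applies to $x_t'$, so we may assume that $b_t,b_t'\le A$.

Write $e_t=x_t-x_t'$ and suppose that $\|e_t\|^2>2Ah+h^2$. If $x_t\ne x_{t-1}$, let $v$ be the unit vector in the direction of $x_t-x_{t-1}$. Then $w_t=x_t+b_tv$, and
$$
\|e_t+b_tv\|=\|w_t-x_t'\|\le\|w_t-w_t'\|+b_t'\le b_t+h .
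$$
Squaring gives $2b_te_t^Tv\le2Ah+h^2-\|e_t\|^2<0$. Thus $e_t^T(x_t-x_{t-1})\le0$, whether or not $x_t=x_{t-1}$. By symmetry, $e_t^T(x_t'-x_{t-1}')\ge0$. Therefore $e_t^T(e_t-e_{t-1})\le0$, and so $\|e_t\|\le\|e_{t-1}\|$. Since $e_0=0$, there can be no first $t$ with $\|e_t\|^2>2Ah+h^2$. $\diamondsuit$

\begin{lemma}\label{red}
Suppose that (A1)--(A4) hold, and define $X_t$ by \eqref{X}. Then the Prokhorov distance between the laws of
$$
\sqrt n\,\big(Z_n-z^0,\ \tilde Z_n-z^0\big)\qquad\mbox{and}\qquad n^{-1/2}\big(G(n)+X_n,\ G(n)+W(n)\big)
$$
tends to zero.
\end{lemma}

\noindent{\bf Proof.} Put $\Delta_t=Z_t-z^0$. Since $Z_t\in U_t$, (A2) and (A4) give $\Delta_t\to0$. Define
\begin{gather*}
\rho_t=R_t(Z_{t-1})+(a_t-a_{t-1})\Delta_{t-1},\qquad \nu_t=\ve_t(Z_{t-1})-\ve_t(z^0),\\
H_t=a_0\Delta_0+\sum_{s=1}^t(\rho_s+\nu_s),\qquad x_t=a_t\Delta_t-M_t-H_t .
\end{gather*}
Then $a_t\Delta_{t-1}+\Psi_t(Z_{t-1})=x_{t-1}+M_t+H_t$. Truncation commutes with translations and dilations, so \eqref{SA} becomes
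\begin{equation}\label{x}
x_0=0,\qquad x_t=[x_{t-1}]_{B(w_t,\,a_t\delta_t)},\qquad w_t=a_t(\tilde Z_t-z^0)-M_t-H_t .
\end{equation}
We first show that
\begin{equation}\label{H}
\max_{t\le n}\|H_t\|=o_P(\sqrt n).
\end{equation}

Summation by parts gives $\sum_{s\le t}r_ss^{-p}=O(t^{1-p})$ for $0<p<1$, and $\sum_sr_ss^{-p}<\infty$ for $p>1$. Take $p=2-2\beta$. The martingale convergence theorem and Kronecker's lemma then show that $M_t$ and $\sum_{s\le t}\nu_s$ are $o(t^{1-\beta})$. Also, (A1) and $\Delta_t\to0$ imply $\sum_{t\le n}E\{\|\nu_t\|^2\mid\cf_{t-1}\}=o(n)$. By Lenglart's inequality,
$$
\max_{t\le n}\Big\|\sum_{s\le t}\nu_s\Big\|=o_P(\sqrt n).
$$

To treat $\rho_t$, let $C,C'$ denote finite random variables that do not depend on $t$, $n$ or the number $\eta$ below. The variables $C_\eta,C_\eta'$ may also depend on $\eta$. By \eqref{x}, the first bound of Lemma \ref{stab} and (A2),
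$$
a_t\|\Delta_t\|\le\max_{s\le t}a_s\|\tilde Z_s-z^0\|+2\max_{s\le t}\|M_s+H_s\|\le Ct^{1-\beta}+2\sum_{s\le t}\|\rho_s\| .
$$
Let $Q_n=\max_{0\le t\le n}(t+1)^\beta\|\Delta_t\|$. For any $\eta>0$ we have $\|\rho_s\|\le\eta r_s\|\Delta_{s-1}\|$ for all large $s$. Hence, for $t\le n$,
$$
\sum_{s\le t}\|\rho_s\|\le C_\eta+\eta Q_n\sum_{s\le t}r_ss^{-\beta}\le C_\eta+C\eta Q_nt^{1-\beta}.
$$
Since $\inf_{t\ge1} a_t/t>0$, the last two displays give $Q_n\le C_\eta'+C'\eta Q_n$. Choosing $\eta<1/C'$ on each sample path shows that $Q_n$ is bounded. Therefore
$$
\sum_{s\le n}\|\rho_s\|=O\Big(1+\sum_{s\le n}r_ss^{-2\beta}\Big)=O(n^{1-2\beta})=o(\sqrt n),
$$
and \eqref{H} follows.

Next, let $x_0'=0$ and $x_t'=[x_{t-1}']_{B(Y_t,td_t)}$. By (A3), the maxima over $t\le n$ of $\|Y_t\|$ and of $t\|\tilde Z_t-z^0\|$ are $O_P(\sqrt n)$. Together with \eqref{H} and $a_t/t\to1$, this gives $\max_{t\le n}\|w_t-Y_t\|=o_P(\sqrt n)$. The ratio of the radii $a_t\delta_t$ and $td_t$ tends to one, and
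$$
|b\wedge A-b'\wedge A|\le\min\big(|b-b'|,\ A|b/b'-1|\big).
$$
So Lemma \ref{stab} applies with $A=O_P(\sqrt n)$ and $h=o_P(\sqrt n)$, and yields $x_n-x_n'=o_P(\sqrt n)$. Consequently
$$
\sqrt n\,(Z_n-z^0,\ \tilde Z_n-z^0)=n^{-1/2}(M_n+x_n',\ M_n+Y_n)+o_P(1).
$$

Finally, by Skorokhod's representation theorem, we can realise the processes in (A3) so that they converge almost surely. The convergence is uniform because the limit is continuous. Apply Lemma \ref{stab} to the centres $n^{-1/2}Y_t$ and $W(t/n)$, $t\le n$, with the common radii $td_t/\sqrt n$. The difference between the two terminal points tends to zero. Brownian scaling now gives the assertion. $\diamondsuit$

\medskip
The next proof uses two standard devices: the Fortuin--Kasteleyn representation of an Ising chain \cite{FK}, and the contraction principle for sums with random signs.

\begin{lemma}\label{cx}
Let $X_t$ be defined by \eqref{X}, with any $\Sigma$ and any non-random $b_t>0$. Then $EX_n=0$, and
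$$
E\ell(X_n)\le E\ell(W(n))\qquad\mbox{for every convex }\ell:\R^m\to\R .
$$
Moreover, $\Cov X_n+\Cov(W(n)-X_n)\le n\Sigma$.
\end{lemma}

\noindent{\bf Proof.} By Lemma \ref{stab}, $X_n$ has all moments. Replacing $W$ by $-W$ changes the sign of $X_n$, so $EX_n=0$. Since balls are invariant under rotations, we may assume that $\Sigma$ is diagonal, with entries $\tau_j^2$. A coordinate with $\tau_j=0$ vanishes in both $W$ and $X$, and can be omitted.

Put $V_t=W(t)-X_{t-1}$ and $\lambda_t=\min(1,b_t/\|V_t\|)$. Then $W(t)-X_t=\lambda_tV_t$, so that
\begin{gather}
V_1=W(1),\qquad V_t=\lambda_{t-1}V_{t-1}+W(t)-W(t-1),\label{V}\\
X_n=\sum_{t=1}^n(1-\lambda_t)V_t,\qquad W(n)=X_n+\lambda_nV_n.\label{XV}
\end{gather}
Condition on the absolute values $|V_t^j|$ of all coordinates at all times $t\le n$. This fixes every $\lambda_t$. Expanding the squares in the Gaussian transition densities of \eqref{V}, we see that the signs $\sigma_t^j$ of $V_t^j$ have conditional probabilities proportional to
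$$
\exp\Big(\sum_j\sum_{t=2}^nJ_t^j\sigma_{t-1}^j\sigma_t^j\Big),\qquad J_t^j=\frac{\lambda_{t-1}|V_{t-1}^j||V_t^j|}{\tau_j^2}\ge0 .
$$
Thus the variables $\sigma_1^j$ and $\sigma_{t-1}^j\sigma_t^j$ are all conditionally independent. Each $\sigma_1^j$ is a fair sign, and $\sigma_t^j\ne\sigma_{t-1}^j$ with probability $p_t^j=(1+\exp(2J_t^j))^{-1}\le1/2$.

We can therefore generate the signs as follows, independently for each $j$. At time $1$, draw a fresh fair sign. At time $t\ge2$, draw a fresh fair sign with probability $2p_t^j$, and otherwise keep the previous sign. Now condition also on the times of the fresh draws, and let $t_j$ be the last such time in coordinate $j$. By \eqref{XV},
$$
X_n^j=y^j+\sigma_n^jg^j,\qquad W^j(n)=y^j+\sigma_n^j(g^j+k^j),
$$
where
$$
y^j=\sum_{t<t_j}(1-\lambda_t)V_t^j,\qquad g^j=\sum_{t=t_j}^n(1-\lambda_t)|V_t^j|,\qquad k^j=\lambda_n|V_n^j| .
$$
Under the conditioning, $g^j$ and $k^j$ are non-negative constants. The signs $\sigma_n^j$ are fair, mutually independent, and independent of the vector $y$.

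For fixed $y$, the average of $\ell\big((y^j+\sigma^j\alpha^j)_j\big)$ over all sign vectors $\sigma$ is convex and even in each $\alpha^j$. Hence it is non-decreasing in each $\alpha^j\ge0$. Comparing $\alpha=g$ with $\alpha=g+k$ proves the first inequality. The conditional mean of $X_n(W(n)-X_n)^T$ is the diagonal matrix with entries $g^jk^j\ge0$, which proves the second. $\diamondsuit$

\medskip
In dimension one, $X_n$ has the law of the Brownian motion stopped at an independent earlier time. The pathwise observation at the start of the second paragraph of the proof is a form of the explicit formula for the two-sided Skorokhod map (see \cite{BKR}).

\begin{lemma}\label{mix}
Let $m=1$ and $\Sigma>0$, and let $X_t$ be defined by \eqref{X} with any non-random $b_t>0$. Then
$$
p(r)=P\big\{|W(t)-W(r)|\le b_t\ \mbox{ for all integers }t\in(r,n]\big\},\qquad r\ge0,
$$
is the distribution function of a random variable $\vartheta\in[0,n]$. If $\vartheta$ is independent of $W$, then $X_n$ and $W(\vartheta)$ have the same law.
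\end{lemma}

\noindent{\bf Proof.} Clearly $p(r)=1$ for $r\ge n$. The function $p$ is continuous, because $b_t>0$ and $P\{|W(t)-W(r)|=b_t\}=0$. Anderson's inequality \cite{And} states that $P\{\zeta+y\in F\}\le P\{\zeta\in F\}$ for a centred Gaussian vector $\zeta$, a symmetric convex set $F$ and any $y$. For $r<r'$, discard the constraints with $t\le r'$ in $p(r)$, condition on $W(r')-W(r)$, and apply this inequality to $(W(t)-W(r'))_{r'<t\le n}$. We obtain $p(r)\le p(r')$. So $p$ is a distribution function, with an atom $p(0)$ at zero.

Fix $x>0$ and write $I_t=[W(t)-b_t,W(t)+b_t]$. Almost surely, $x$ is not an endpoint of any $I_t$. If $x$ is interior to $I_t$, then $X_t$ and $X_{t-1}$ lie on the same side of $x$. If $x\notin I_t$, then $X_t$ lies on the same side as $I_t$. Since $X_0<x$, we have $X_n>x$ exactly when some $I_t$, $t\le n$, misses $x$ and the last such interval lies above $x$.

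Let $T_x$ be the first time that $W$ hits $x$. An interval $I_t$ can lie above $x$ only if $t>T_x$. So in this description we may restrict $t$ to $(T_x,n]$, and we may write $W(T_x)$ for $x$. By the strong Markov property, given $T_x=r$, one of these intervals misses $x$ with probability $1-p(r)$. By symmetry, the last one that does is equally likely to lie above or below $x$. Hence
$$
P\{X_n>x\}=\tfrac12E\big(1-p(T_x)\big)=\tfrac12P\{T_x<\vartheta\}=P\{W(\vartheta)>x\},
$$
where the last equality is the reflection principle. Both laws are symmetric, so they coincide. $\diamondsuit$

\medskip
The last lemma concerns bounds of size $t^{-1/2}$ and of any shape. It is proved in Section 3.

\begin{lemma}\label{root}
Let $K$ be a convex body, and put $X^K_0=0$ and $X^K_t=[X^K_{t-1}]_{W(t)+\sqrt tK}$.
\begin{description}
\item[(a)] $X_n^K/\sqrt n$ converges in law, together with its first two moments, to a random vector $X^K$.
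\item[(b)] If $\Sigma={\bf I}$ and $K=B(0,c)$, then $\Cov X^K=\kappa_m(c){\bf I}$, where
\begin{equation}\label{kappa}
\frac1{\kappa_m(c)}=1+\sum_{j=1}^\infty\frac{(2j+1)\,c^{2j}}{(m+2)(m+4)\cdots(m+2j)} .
\end{equation}
In particular, $\kappa_1(c)=\varphi(c)\big/\big(\varphi(c)+c(\Phi(c)-\frac12)\big)$.
\item[(c)] If $m\ge2$ and $K$ is not a ball centred at $0$, then there are a positive definite $\Sigma$ and a vector $v$ such that $E(v^TX^K)^2>v^T\Sigma v$.
\end{description}
\end{lemma}

\subsection{Main results}

For irregular radii the normalised error need not converge in law. We therefore state the first result for all of its limit points.

\begin{theorem}\label{risk}
Suppose that (A1)--(A4) hold. Then the sequence $\sqrt n\,(Z_n-z^0,\tilde Z_n-z^0)$ is tight. Let $(\zeta,\tilde\zeta)$ be any of its weak limit points, so that $\tilde\zeta$ has the law ${\cal N}(0,\Gamma+\Sigma)$. Then $E\zeta=0$, and
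\begin{equation}\label{sand}
E\ell(G(1))\le E\ell(\zeta)\le E\ell(\tilde\zeta)\qquad\mbox{for every convex }\ell:\R^m\to\R .
\end{equation}
Furthermore,
\begin{equation}\label{pyth}
\Cov\zeta\le\Gamma+\Sigma-\Cov(\tilde\zeta-\zeta).
\end{equation}
\end{theorem}

\noindent{\bf Proof.} By Lemma \ref{red}, it is enough to consider
$$
(\zeta_n,\tilde\zeta_n)=n^{-1/2}\big(G(n)+X_n,\ G(n)+W(n)\big).
$$
Since $\|X_n\|\le\max_{u\le n}\|W(u)\|$, these vectors have bounded fourth moments. So they are tight, and their first two moments converge along any weakly convergent subsequence. Lemma \ref{cx} and the independence of $G$ and $W$ now give $E\zeta=0$ and \eqref{pyth}.

The vector $\zeta$ has the law of $G(1)$ plus an independent centred vector. The left inequality in \eqref{sand} is therefore Jensen's inequality. For the right one, subtract an affine function to make $\ell$ non-negative. Lemma \ref{cx}, applied conditionally on $G$, gives $E\ell(\zeta_n)\le E\ell(\tilde\zeta_n)=E\ell(\tilde\zeta)$. Fatou's lemma completes the proof. $\diamondsuit$

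\medskip
By \eqref{pyth}, whenever the procedure differs from the auxiliary estimator to first order, its limiting quadratic risk is strictly smaller. No relation between $\Sigma$ and the Euclidean norm is needed for this. The shape of the bounds, on the other hand, cannot be changed.

\begin{theorem}\label{only}
Let $m\ge2$, and let $K$ be a convex body that is not a ball centred at $0$. Then there are a positive definite $\Sigma$ and a vector $v$ with the following property. In the Gaussian model \eqref{GM}, with any $\Gamma$, the procedure truncated to $U_t=\tilde Z_t+t^{-1/2}K$ satisfies
$$
\lim_{n\to\infty}nE\big(v^T(Z_n-z^0)\big)^2>v^T(\Gamma+\Sigma)v .
$$
Thus it estimates $v^Tz^0$ less accurately than both the auxiliary estimator and the untruncated procedure.
\end{theorem}

\noindent{\bf Proof.} As in \eqref{X}, we have $n(Z_n-z^0)=G(n)+X_n^K$, and the two summands are independent. Apply parts (a) and (c) of Lemma \ref{root}. $\diamondsuit$

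\begin{theorem}\label{one}
Suppose that $m=1$, that $\Gamma,\Sigma>0$, and that (A1)--(A4) hold. Let $S_n\in[0,1]$ have the distribution function
$$
P\{S_n\le r\}=P\big\{|W(t)-W(nr)|\le td_t\ \mbox{ for all integers }t\in(nr,n]\big\},\qquad 0\le r\le1 .
$$
Then
$$
\sup_x\left|P\big\{\sqrt n\,(Z_n-z^0)\le x\big\}-E\,\Phi\left(\frac x{\sqrt{\Gamma+\Sigma S_n}}\right)\right|\to0 .
$$
\end{theorem}

\noindent{\bf Proof.} By Lemma \ref{mix} with $S_n=\vartheta/n$, the second term is the distribution function of $n^{-1/2}(G(n)+X_n)$. Its density is at most $(2\pi\Gamma)^{-1/2}$. Hence the convergence in Lemma \ref{red} implies that the difference of the distribution functions tends to zero uniformly. $\diamondsuit$

\begin{remark}
Increasing any of the $d_t$ makes $S_n$ stochastically smaller. So, asymptotically, wider bounds make $\sqrt n\,|Z_n-z^0|$ stochastically smaller. Since $S_n\le1$, the usual confidence interval around $\tilde Z_n$ keeps at least its asymptotic level when it is recentred at $Z_n$, whatever the radii.
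\end{remark}

\begin{theorem}\label{crit}
Suppose that (A1)--(A3) hold and that $\sqrt t\,\delta_t\to b$ for a constant $b\in(0,\infty)$. Then $\sqrt n\,(Z_n-z^0)$ converges in law to a random vector $\zeta$. If $\Sigma=\tau^2{\bf I}$ with $\tau>0$, and $c=b/\tau$, then
$$
\Cov\zeta=\Gamma+\kappa_m(c)\,\Sigma,
$$
where $\kappa_m$ is given by \eqref{kappa}. If in addition $m=1$, then $\zeta$ has the law \eqref{law} and the variance \eqref{var}.
\end{theorem}

\noindent{\bf Proof.} Condition (A4) holds with $d_t=b/\sqrt t$. The convergence follows from Lemma \ref{red} and Lemma \ref{root}(a). For the other claims, rescale so that $\tau=1$. The covariance is then given by Lemma \ref{root}(b).

Let $m=1$ and $0<r<1$. By Brownian scaling and continuity of the paths,
\begin{align*}
P\{S_n\le r\}&\to P\{|W(u)-W(r)|\le c\sqrt u\ \mbox{ for }r\le u\le1\}\\
&=P\{|W(v)|\le c\sqrt{1+v}\ \mbox{ for }0\le v\le r^{-1}-1\}=P\{(1+T)^{-1}\le r\},
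\end{align*}
where $T=\inf\{v:|W(v)|>c\sqrt{1+v}\}$. Lemma \ref{mix} now gives \eqref{law}. $\diamondsuit$

\begin{remark}
The time $T$ was studied by Shepp \cite{Shepp}. His formula $E(1+T)^{-k}=1/{}_1F_1(k;\frac12;\frac{c^2}2)$ gives all the moments of \eqref{law}. For $k=1$ it agrees with \eqref{kappa}, which we derive by a different method.
\end{remark}

\begin{remark}
Formula \eqref{var} measures the cost of feeding the truncated values back into the recursion. If an efficient estimator is truncated only once, at time $n$, we obtain a limited translation rule of the kind introduced in \cite{EM}. Its excess variance is $\tau^2E\big((|N|-c)^+\big)^2\sim4\tau^2\varphi(c)/c^3$ as $c\to\infty$. Since $\kappa_1(c)\sim2\varphi(c)/c$, the feedback multiplies the loss by about $c^2/2$.
\end{remark}

\begin{remark}
If distances are measured in another fixed inner product, the results apply to the balls of that inner product, by a linear change of variables. When $\Sigma$ is known and invertible, the norm $(z^T\Sigma^{-1}z)^{1/2}$ leads to the isotropic case of Theorem \ref{crit}. In high dimension, monotone convergence in \eqref{kappa} shows that $\kappa_m(a\sqrt m)$ tends to $(1-a^2)^2/(1+a^2)$ for $0<a<1$, and to $0$ for $a\ge1$.
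\end{remark}

\subsection{Examples}

{\bf Example 1.} Let $\xi_1,\xi_2,\dots$ be i.i.d.\ Gamma$(\theta,1)$. This model is treated with expanding bounds in Example 2 of \cite{Sh}. Write $\psi$ for the digamma function, so that $l(x,\theta)=\log x-\psi(\theta)$ and $i(\theta)=\psi'(\theta)$. In \eqref{iid}, let $\tilde\theta_t$ be the sample mean and take $q$ standard errors as the radius:
$$
\delta_t=\min\Big(q\sqrt{\tilde\theta_t/t},\ \tilde\theta_t/2\Big),\qquad q>0 .
$$
The second term keeps the iterates positive. Here $a_t=t$ and
$$
R_t(z)=\frac{\psi(\theta)-\psi(z)}{\psi'(z)},\qquad \ve_t(z)=\frac{\log\xi_t-\psi(\theta)}{\psi'(z)} .
$$
Since $\psi$ is smooth and $\psi'>0$, (A1) holds with constant $r_t$. Condition (A2) follows from the law of the iterated logarithm. We have $\Cov(\xi_t,\log\xi_t)=1$, so $\ve_t(\theta)$ and $\xi_t-\theta-\ve_t(\theta)$ are uncorrelated. Donsker's theorem gives (A3), with $\Gamma=1/\psi'(\theta)$ and $\Sigma=\theta-\Gamma>0$. By Theorem \ref{crit}, the asymptotic variance of $\hat\theta_t$ is
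$$
\Gamma+\Sigma\,\kappa_1\big(q\sqrt{\theta/\Sigma}\,\big).
$$
At $\theta=1$ the efficiency of the sample mean is $6/\pi^2\approx0.608$. The efficiency of $\hat\theta_t$ is about $0.735$ for $q=1/2$, $0.920$ for $q=1$, and $0.999$ for $q=1.96$. So truncation to the ordinary $95\%$ interval costs about one part in a thousand, although these bounds are not admissible.

\medskip\noindent
{\bf Example 2.} In this example both $R_t$ and the step-size are random. Let $\xi_t=\theta\xi_{t-1}+\eta_t$ be a stationary autoregression with $|\theta|<1$. Suppose that the $\eta_t$ are i.i.d.\ with mean zero, variance $v$, finite fourth moment, and a smooth positive non-normal density $g$. Suppose also that $l=-g'/g$ has bounded first and second derivatives, as it does for the logistic density. Integration by parts gives
$$
El(\eta_t)=0,\qquad E\eta_tl(\eta_t)=1,\qquad El'(\eta_t)=El^2(\eta_t)=:i .
$$
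Put $D_t=\sum_{s\le t}\xi_{s-1}^2$, let $\tilde\theta_t$ be the least squares estimator, and consider
$$
\hat\theta_t=\left[\hat\theta_{t-1}+\frac{\xi_{t-1}\,l(\xi_t-\hat\theta_{t-1}\xi_{t-1})}{1+iD_t}\right]_{\tilde\theta_t-\delta_t}^{\tilde\theta_t+\delta_t},\qquad\delta_t=q\sqrt{v/D_t}\,.
$$
This is \eqref{SA} with $a_t=(1+iD_t)/J$ and $\Psi_t(z)=J^{-1}\xi_{t-1}l(\xi_t-z\xi_{t-1})$, where $J=iv/(1-\theta^2)$. Taylor's formula and the ergodic theorem give (A1), with $r_t=C(1+\xi_{t-1}^4)$ and $\omega(x)=x^2$.

Since $\tilde\theta_t-\theta=D_t^{-1}\sum_{s\le t}\xi_{s-1}\eta_s$, (A2) follows from the strong law for martingales. The functional central limit theorem for stationary ergodic martingale differences gives (A3), with $\Gamma=1/J$ and $\Sigma=(iv-1)/J>0$. The independence of $G$ and $W$ comes from $E\eta_tl(\eta_t)=1$. By Theorem \ref{crit}, the ratio of the asymptotic variance of $\hat\theta_t$ to the information bound $1/J$ is
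$$
1+(iv-1)\,\kappa_1\Big(q\sqrt{iv/(iv-1)}\Big),
$$
which does not depend on $\theta$.

\section{Appendix}

We prove Lemma \ref{root}. Let $C(u)$, $u\ge\epsilon$, be closed convex sets, and let $x$ be a right-continuous path of locally bounded variation, with variation measure $|dx|$. We say that $x$ is {\em swept} by $C$ if $x(u)\in C(u)$ for all $u$ and if, for $|dx|$-almost all $u$,
\begin{equation}\label{sw}
(x(u)-z)^T\frac{dx}{|dx|}(u)\le0\qquad\mbox{for every }z\in C(u).
\end{equation}
If $x$ and $x'$ are swept by $C$ and $C'$, then the standard estimate of \cite{Mor} and \cite{Tan} reads
\begin{equation}\label{cmp}
\begin{split}
\|x(u)-x'(u)\|^2\le{}&\|x(\epsilon)-x'(\epsilon)\|^2\\
&+2\int_{(\epsilon,u]}\dist(x',C)\,|dx|+2\int_{(\epsilon,u]}\dist(x,C')\,|dx'| .
\end{split}
\end{equation}
Indeed, $d\|x-x'\|^2\le2(x-x')^T(dx-dx')$, and \eqref{sw} with $z=[x']_C$ gives $(x-x')^Tdx\le\dist(x',C)|dx|$. The other term is symmetric.

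From now on, $C(u)=W(u)+\sqrt uK$. Make the change of variables
$$
D(s)=e^{-s/2}\big(x(e^s)-W(e^s)\big),\qquad d\widehat W(s)=e^{-s/2}dW(e^s),\qquad dL(s)=e^{-s/2}dx(e^s).
$$
The increments of $\widehat W$ are Brownian, with covariance matrix $\Sigma$. A continuous path $x$ is swept by $C$ exactly when
\begin{equation}\label{OU}
dD=-\tfrac12D\,ds-d\widehat W+dL,\qquad D\in K,
\end{equation}
where $L$ is continuous, of locally bounded variation, and satisfies $(k-D)^TdL\ge0$ for all $k\in K$. This is an Ornstein--Uhlenbeck equation with normal reflection. Tanaka \cite{Tan} proved that a stochastic differential equation with Lipschitz coefficients and normal reflection in a convex domain has a pathwise unique adapted solution, for any starting point in the closed domain. The diffusion matrix may be degenerate.

\medskip\noindent{\bf Proof of (a).} Let $x^\epsilon$ be a swept path obtained by solving \eqref{OU} from time $\log\epsilon$. By \eqref{cmp}, the distance between two paths swept by $C$ is non-increasing. Hence, for $\epsilon'\le\epsilon$ and any initial values,
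$$
\sup_{u\ge\epsilon}\|x^\epsilon(u)-x^{\epsilon'}(u)\|\le\sqrt\epsilon\,\diam K .
$$
So $x^\epsilon$ converges, as $\epsilon\to0$, to an adapted process $X(u)$, $u>0$, which does not depend on the initial values. The same monotonicity shows that on $[\epsilon,\infty)$ this process equals the solution started from $X(\epsilon)$. Thus $X$ is swept by $C$. The construction commutes with Brownian scaling, so $e^{-s/2}(X(e^s),W(e^s))$ is stationary in $s$. Put $X^K=X(1)$.

Define $y_n(0)=0$ and $y_n(t/n)=[y_n((t-1)/n)]_{C(t/n)}$, and extend $y_n$ as a right-continuous step function. Then $y_n(1)$ has the law of $X_n^K/\sqrt n$. The path $y_n$ is swept by the sets $C(\lfloor nu\rfloor/n)$, and at every jump time $u$ of $y_n$ this set contains $X(u)$. Also $h_n=\sup_{u\le1}\dist(y_n(u),C(u))\to0$, by the continuity of $W$. Hence \eqref{cmp} gives
$$
\|y_n(1)-X(1)\|^2\le\big(\sqrt\epsilon\,\diam K+h_n\big)^2+2h_n\int_\epsilon^1|dX| .
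$$
Letting $n\to\infty$ and then $\epsilon\to0$, we obtain $y_n(1)\to X(1)$. Both points lie in $W(1)+K$, so the convergence also holds in $L^2$. $\diamondsuit$

\medskip\noindent{\bf Proof of (b).} Let $D$ and $L$ correspond to $x=X$, and let $\mu$ be the standard normal law conditioned on $K$. The generator of \eqref{OU} is $\frac12(\nabla^2-y^T\nabla)$ with the Neumann boundary condition, where $\nabla^2$ is the Laplacian. It is symmetric with respect to $\mu$, which is the classical invariant law of this reflected process. Starting the approximations in (a) from $\mu$, independently of $W$, shows that $D(s)$ has the law $\mu$.

Define
$$
f(r)=m\,r^{-m}e^{r^2/2}\int_0^rv^{m-1}e^{-v^2/2}dv .
$$
Then $rf'=(r^2-m)f+m$. Comparing coefficients in this equation, and differentiating it, we find
\begin{equation}\label{f}
f(r)=1+\sum_{j\ge1}\frac{r^{2j}}{(m+2)\cdots(m+2j)},\qquad f''+\Big(\frac{m+1}r-r\Big)f'=2f .
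\end{equation}
Consider the smooth function
$$
\chi(y)=\frac{y_1f(\|y\|)}{f(c)+cf'(c)} .
$$
By \eqref{f}, $\nabla^2\chi-y^T\nabla\chi=\chi$. On the sphere $\|y\|=c$, the radial derivative of $\chi$ is $y_1/c$. The measure $dL=-(D/c)|dL|$ is carried by the times at which $\|D\|=c$. Therefore $\nabla\chi(D)^TdL=dL^1$, where $L^1$ is the first coordinate of $L$.

The process $\xi(s)=e^{-s/2}X^1(e^s)$ satisfies $d\xi=-\frac12\xi\,ds+dL^1$. In It\^o's formula for $\xi-\chi(D)$ the boundary terms cancel:
$$
d\big(\xi-\chi(D)\big)=-\tfrac12\big(\xi+\chi(D)\big)ds+\nabla\chi(D)^Td\widehat W .
$$
So the drift of $(\xi-\chi(D))^2$ is $\chi(D)^2+\|\nabla\chi(D)\|^2-\xi^2$. The pair $(\xi,D)$ is stationary and has all moments, and hence this drift has mean zero. That is,
$$
E\xi^2=\int_K\big(\chi^2+\|\nabla\chi\|^2\big)d\mu .
$$
Now $e^{-\|y\|^2/2}(\chi^2+\|\nabla\chi\|^2)$ is the divergence of $e^{-\|y\|^2/2}\chi\nabla\chi$, and the average of $y_1^2/c^2$ over the sphere is $1/m$. By the divergence theorem,
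$$
E\xi^2=\frac{cf(c)}{f(c)+cf'(c)}\cdot\frac1m\cdot\frac{c^{m-1}e^{-c^2/2}}{\int_0^cv^{m-1}e^{-v^2/2}dv}=\frac1{f(c)+cf'(c)} .
$$
By \eqref{f}, this equals $\kappa_m(c)$. The law of $X^K$ is invariant under orthogonal maps, so $\Cov X^K=\kappa_m(c){\bf I}$. For $m=1$ we have $f(c)+cf'(c)=1+c^2f(c)=1+c(\Phi(c)-\frac12)/\varphi(c)$. $\diamondsuit$

\medskip\noindent{\bf Proof of (c).} For a unit vector $e$, put $\varrho(e)=\max\{r:re\in K\}$. Take $\Sigma=ee^T$, and suppose that $X(1)\in\R e$ almost surely. By scaling and continuity, the whole path of $X$ then lies in $\R e$. Hence
$$
e^T\big(X(u)-W(u)\big)\le\sqrt u\,\varrho(e)\qquad\mbox{for all }u>0 .
$$
Since $\liminf_{u\to\infty}e^TW(u)/\sqrt u=-\infty$, the function $e^TX$ cannot be non-decreasing on $[1,\infty)$. So there is a time $u$ at which \eqref{sw} holds with $dX/|dX|=-e$. Taking $z=W(u)+\sqrt u\,k$ at that time, we get
\begin{equation}\label{supp}
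e^Tk\le\varrho(e)\qquad\mbox{for all }k\in K .
\end{equation}

If \eqref{supp} held for every $e$, we would have $\varrho(e')\cos\alpha\le\varrho(e)$ for all unit vectors $e,e'$ at an angle $\alpha$. Dividing an arc from $e'$ to $e$ into $j\ge3$ equal parts would give $\varrho(e')\cos^j(\alpha/j)\le\varrho(e)$. Letting $j\to\infty$, we would conclude that $\varrho$ is constant, contrary to the assumption on $K$. So there are orthogonal unit vectors $e$ and $v$ such that $E(v^TX(1))^2>0$ when $\Sigma=ee^T$.

It remains to make $\Sigma$ positive definite. For $0<\eta\le1$, let $X_\eta$ be the process constructed in (a) from $W+\eta W'$, where $W'$ is an independent standard Brownian motion. The covariance matrix is now $\Sigma_\eta=ee^T+\eta^2{\bf I}$. Choose $r>0$ with $B(0,r)\subset K$. Then $D^TdL\le-r|dL|$ in \eqref{OU}, and It\^o's formula for $\|D\|^2$ gives
$$
2r\,E\int_\epsilon^1|dX_\eta|\le2r\,E\int_{\log\epsilon}^0|dL|\le(\diam K)^2+\operatorname{tr}\Sigma_\eta\,\log(1/\epsilon).
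$$
This bound is uniform in $\eta$. With $h=\eta\max_{u\le1}\|W'(u)\|$, \eqref{cmp} gives
$$
\|X_\eta(1)-X(1)\|^2\le\big(\sqrt\epsilon\,\diam K+h\big)^2+2h\int_\epsilon^1\big(|dX|+|dX_\eta|\big).
$$
Hence $X_\eta(1)\to X(1)$ in probability as $\eta\to0$. By Fatou's lemma, $\liminf_{\eta\to0}E(v^TX_\eta(1))^2>0$, whereas $v^T\Sigma_\eta v=\eta^2\to0$. So $\Sigma_\eta$ has the required property for small $\eta$. $\diamondsuit$

\end{document}
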